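# A Metropolis Deformation of Schur's Q-functions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Diaconis and Hanlon asked whether thinning the random 3-cycle walk on signed one-factors deforms Schur's Q-functions in an interesting way. We solve this problem for the Metropolis–Hastings acceptance rule which retains the Jack eigenvectors of the unsigned walk. The eigenvectors of the lumped signed chain are sums over permutations of odd order, weighted by the entries of a Cauchy matrix. The nodes of the matrix solve an explicit system of algebraic equations, and the eigenvalue is linear in the sum of their squares. In each degree, for all but finitely many temperatures, these vectors give a full orthogonal basis. The proof goes through a similar formula for eigenvectors of the Okounkov–Pandharipande operator.

## 1. Introduction

A one-factor is a pairing of $2f$ points. Diaconis and Hanlon (1992) showed that thinning the random transposition walk on permutations, or on one-factors, by the Metropolis algorithm deforms its eigenvectors into Jack symmetric functions. Jiang (2015) used these eigenvectors to prove cutoff from the identity for the chain on permutations.

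One case was left open. If the edges of a one-factor are ordered up to even permutations, the natural base chain uses 3-cycles, and Stembridge (1992) showed that its eigenvectors come from Schur's Q-functions. The last paragraph of Diaconis and Hanlon asks what thinning does to them. An answer should be a one-parameter family in the ring of odd power sums which is to the Q-functions as the Jack functions are to the Schur functions.

We construct such a family. Let $\alpha\ne0$. Call $x\in\mathbb C^f$ *admissible* if $x_i\neq0$ and $x_i\ne\pm x_j$ for $i\neq j$. Consider the equations

$$\sum_{j\ne i}\frac{4x_ix_j}{x_i^2-x_j^2}=\alpha(1-x_i),\qquad 1\le i\le f. \tag{1.1}$$

Writing $p_k$ for the $k$th power sum, put

$$Q_x=\sum_{\substack{\sigma\in S_f\\ \text{of odd order}}}\ \prod_{i=1}^f\frac{x_i}{x_i+x_{\sigma(i)}}\prod_{\text{cycles }\gamma\text{ of }\sigma}2p_{|\gamma|}. \tag{1.2}$$

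For the appropriate function $\alpha$ of the temperature, every admissible solution of (1.1) gives an eigenvector $Q_x$ of the lumped signed chain. For each $f$ and all but finitely many $\alpha$, these vectors include a basis, orthogonal for the Jack scalar product. The unthinned walk is $\alpha=1/2$. Algebraic equations cannot be avoided, since the eigenvalues are irrational functions of $\alpha$ already for $f=3$.

A 3-cycle can change the distance to a fixed one-factor by $0$, $1$ or $2$, so there is a choice of reversible acceptance rules in the sense of Hastings (1970). Up to a constant factor, exactly one of them keeps the Jack eigenvectors when signs are ignored. We use that rule. It agrees with $\min(1,\text{ratio})$ on moves which change the distance by one and differs from it on the others.

The closest earlier work concerns the operator of quantum multiplication on the Hilbert scheme of points in the plane, found by Okounkov and Pandharipande (2010). This has a parameter $q$, and our chain appears at its pole $q=-1$ (in our sign convention). Litvinov (2013) proposed multiplicative Bethe equations for the spectrum of operators of this kind. Proofs and eigenvector formulas are in Feigin, Jimbo and Mukhin (2017) and Aganagic and Okounkov (2017), and singular limits are studied by Procházka and Watanabe (2023). Equations (1.1) are instead additive, like the Gaudin equations which Feigin, Jimbo and Mukhin conjectured for quantum KdV. Building eigenvectors from sums of products of simple fractions follows the pattern of Schechtman and Varchenko (1991). Our proofs do not use these results.

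Section 2 collects notation, and section 3 computes the transition operator. Section 4 proves the eigenvector formula, first for general $q$ and then at $q=-1$. Section 5 shows that (1.1) has enough admissible solutions. The difficulty there is to prevent the $x_i$ from colliding, and we overcome it 3-adically. Section 6 puts the pieces together.

## 2. Some operators on symmetric functions

Let $\Lambda=\mathbb C[p_1,p_2,\dots]$ and $\Gamma=\mathbb C[p_1,p_3,\dots]$, with components $\Lambda_f$ and $\Gamma_f$ in degree $f$. A partition is *odd* if all its parts are odd, and $\ell(\mu)$ is the number of parts of $\mu$. Write $\partial_k=\partial/\partial p_k$ and $D_r=\sum_k k^rp_k\partial_k$. The Jack scalar product is the bilinear form

$$\langle p_\mu,p_\nu\rangle_\alpha=\delta_{\mu\nu}z_\mu\alpha^{\ell(\mu)}, \tag{2.1}$$

where $z_\mu$ is the order of the centralizer of a permutation of type $\mu$. The adjoint of $p_k$ is $\alpha k\partial_k$.

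Define operators on $\Gamma$, with all indices positive and odd, by

$$J=\sum jkl\,p_{j+k+l}\partial_j\partial_k\partial_l,\qquad C=\sum (j+k+l)p_jp_kp_l\partial_{j+k+l},\qquad X=\sum_{j+k=l+m}jk\,p_lp_m\partial_j\partial_k .$$

These join three parts, cut a part into three, and redivide two parts. Our main object is

$$T_\alpha=2\alpha^2J+2C+3\alpha X+(3\alpha-\alpha^2-1)D_3. \tag{2.2}$$

At $\alpha=1/2$ this is the spin cut-and-join operator. For each partition $\lambda$ of $f$ into distinct parts, Schur's function $Q_\lambda$ satisfies

$$T_{1/2}Q_\lambda=\tfrac14\Big(2\sum\lambda_i^3-f\Big)Q_\lambda . \tag{2.3}$$

See Stembridge (1992) and Mironov, Morozov and Natanzon (2020). We use (2.3) only to recognize the undeformed case.

LEMMA 1. *Let $W=\sum_{j,l}\sum_{k<l}jl\,p_{j+l-k}\,\partial_j\,p_k\,\partial_l$, with odd indices. On $\Gamma_f$,*
$$4W=2X+D_3+f-2f^2 .$$

PROOF. Move $\partial_j$ past $p_k$. This gives $W=W_0+\sum_l l\big(\frac{l-1}2\big)^2p_l\partial_l$, where $W_0$ has both derivatives on the right. An ordered pair with sum $j+l$ has second entry less than $l$, or has first entry less than $j$, or equals $(j,l)$. Hence $X=2W_0+f^2-D_2$. Substitute; the terms in $D_2$ cancel. $\square$

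On $\Lambda$, with unrestricted positive indices, put

$$K=\frac12\sum_{k,l}\big(\alpha kl\,p_{k+l}\partial_k\partial_l+(k+l)p_kp_l\partial_{k+l}\big),$$

$$H=K+\frac{\alpha-1}{2}\sum_k k^2r_k\,p_k\partial_k,\qquad r_k=\frac{q^k+1}{q^k-1}. \tag{2.4}$$

Up to normalization and the sign of $q$, this is the Okounkov–Pandharipande operator. It is self-adjoint for (2.1). At $q=\infty$ it is the Jack operator underlying the chains of Diaconis and Hanlon.

If $p_k=z_1^k+\dots+z_n^k$ and $d_r=z_r\,\partial/\partial z_r$, the chain rule gives, in degree $f$,

$$\sum_r d_r^2=\sum kl\,p_{k+l}\partial_k\partial_l+D_2,\qquad \sum_{r<s}\frac{z_r+z_s}{z_r-z_s}(d_r-d_s)=\sum(k+l)p_kp_l\partial_{k+l}-D_2+nf. \tag{2.5}$$

## 3. Thinning the 3-cycle walk on signed one-factors

### 3.1 The signed chain.

Let $f\ge2$. A *signed one-factor* is a one-factor whose edges are numbered $1,\dots,f$, two numberings being identified if they differ by an even permutation. The group $S_{2f}$ acts by moving points, with edges keeping their numbers.

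Fix a signed one-factor $\Delta_0$. The union $\delta\cup\Delta_0$ consists of loops. The *length* of a loop is the number of its edges from $\delta$. The lengths form a partition of $f$, the *type* of $\delta$. Let $\ell(\delta)$ be the number of loops.

Fix $0<\theta\le1$. The chain $R_\theta$ proposes to apply a uniformly chosen 3-cycle. If this would change $\ell$ by $d$, the move is accepted with probability $a(d)$, where

$$a(-1)=1,\quad a(1)=\theta,\qquad a(-2)=\frac1{2-\theta},\quad a(0)=\frac\theta{2-\theta},\quad a(2)=\frac{\theta^2}{2-\theta}. \tag{3.1}$$

Otherwise the chain holds. Since $a(d)=\theta^da(-d)$, the chain is reversible for the weights $\theta^{\ell(\delta)}$. These are the weights in section 5 of Diaconis and Hanlon.

Choose a direction for each loop, so that each edge of $\delta$ has a tail and a head. Sending an edge of $\delta$ to the edge of $\Delta_0$ containing its tail defines a permutation of $\{1,\dots,f\}$. Let $s(\delta)$ be its sign. Reversing a loop of length $l$ multiplies this sign by $(-1)^{l-1}$, so $s(\delta)$ is independent of the directions when the type is odd.

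For an odd partition $\mu$, let $v_\mu$ be the signed measure equal to $s(\delta)$ times the uniform distribution on signed one-factors of type $\mu$. Let $V$ be the span of the $v_\mu$.

Let $B_f$ be the group preserving the pairing $\Delta_0$. Then $V$ consists of all signed measures which change sign under an odd renumbering, and which transform under $B_f$ by the sign of its action on the edges of $\Delta_0$. Indeed, $B_f$ is transitive on the pairings of each type. Reflecting an even loop acts with opposite signs on the two kinds of edges, so such a measure vanishes unless the type is odd. Thus $V$ is the space called $V_1$ by Diaconis and Hanlon. As $R_\theta$ commutes with these symmetries, $v\mapsto vR_\theta$ preserves $V$. This restriction is the *lumped signed chain*.

THEOREM 1. *Let $\alpha\in\mathbb C$ be either root of*

$$\alpha+\frac1\alpha=\frac{15}2-\theta-\frac4\theta . \tag{3.2}$$

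*Identify $V$ with $\Gamma_f$ by $v_\mu\mapsto(\alpha\theta/2)^{(f-\ell(\mu))/2}p_\mu$. Then the lumped signed chain is*

$$I+\frac{(2\theta/\alpha)T_\alpha-\kappa}{(2-\theta)\,2f(2f-1)(2f-2)},\qquad \kappa=8f^3-6\theta f^2+(2\theta^2-3\theta)f. \tag{3.3}$$

PROOF. In this proof $p_l=0$ for even $l$. Put $\Psi(\delta)=s(\delta)p_{\operatorname{type}(\delta)}$.

For a point $j$, direct its loop so that $j$ is a tail. Define $\Psi_j(\delta)$ like $\Psi(\delta)$, except that this loop, of length $k$, contributes $w^k$ in place of $p_k$. Here $w$ is a new variable and $k$ may be even. Let $\rho$ be the $\Gamma$-linear map $w^k\mapsto p_k$, and let $\iota=2\sum_{k\text{ odd}}kw^k\partial_k$. Then

$$\rho\Psi_j=\Psi,\qquad \sum_j\Psi_j=\iota\Psi .$$

In the second formula the points of an even loop cancel in pairs.

We first compute $\sum_{i\ne j}\Psi_j((ij)\delta)$. Let the loop through $j$ have length $k$.

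CASE 1. *$i$ lies in another loop, of length $l$.* Direct that loop so that $i$ is a tail. The two loops merge and two edges exchange tails, so the sign changes. There are $2l$ choices of $i$. If $l$ is even they cancel.

CASE 2. *$i$ is a tail in the loop through $j$.* A loop splits off and the sign changes. Each length $l<k$ occurs once.

CASE 3. *$i$ is the head of the $r$th edge of $\delta$ along the loop, counted from $j$.* A segment of the loop is reversed and the lengths are unchanged. The first $r$ edges of $\delta$, formerly sent to edges $1,2,\dots,r$ of $\Delta_0$ along the loop, are now sent to $2,\dots,r,1$. So the sign is multiplied by $(-1)^{r-1}$. The sum over $1\le r\le k$ is $1$ for odd $k$ and $0$ for even $k$.

Therefore $\sum_{i\ne j}\Psi_j((ij)\delta)=L\Psi_j(\delta)$, where $L=-2A-B+O$ and

$$A=\sum_{l\text{ odd}}lw^l\partial_l,\qquad Bw^k=\sum_{l<k,\ l\text{ odd}}p_lw^{k-l},$$

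and $O$ projects onto the odd powers of $w$.

The products $(kj)(ij)$ with $i,k\neq j$ give each 3-cycle three times and the identity $2f(2f-1)$ times. Hence
$$3\sum_{\text{3-cycles }g}\Psi(g\delta)=\big(\rho L^2\iota-2f(2f-1)\big)\Psi(\delta).$$
From the definitions,
$$\rho A^2\iota=2J,\quad \rho B^2\iota=2C,\quad \rho BA\iota=2X,\quad \rho AB\iota=2W,\quad \rho O^2\iota=2f.$$
The terms with a single $O$ vanish by parity. By Lemma 1,

$$3\sum_g\Psi(g\delta)=\big(8J+2C+[6X+D_3-6f^2+5f]\big)\Psi(\delta). \tag{3.4}$$

The three terms change $\ell$ by $-2$, $2$ and $0$. Weighting each move by $(2-\theta)a(d)$ multiplies them by $1$, $\theta^2$ and $\theta$.

It remains to find the total weight $Z(\delta)$ of all moves from $\delta$. Eight 3-cycles meet exactly two given edges, and they produce each of the two new pairings four times. Sixteen meet three given edges, and they produce twice each of the eight pairings which retain none of these edges. The values of $d$ for the new pairings are listed below, with $u=4(1-\theta)(4-\theta)$.

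| position of the edges | values of $d$ | total weight |
|---|---|---|
| two edges, two loops | $-1,-1$ | $8(2-\theta)$ |
| two edges, one loop | $0,1$ | $8(2-\theta)-u$ |
| three edges, three loops | $-2$ (eight) | $16$ |
| three edges, two loops | $-1$ (four), $0$ (four) | $16$ |
| three edges, one loop | $0$ (four), $1$ (three), $2$ (one) | $16-u$ |

To check the last three rows, note that the fifteen pairings of six points have loop generating function $y(y+2)(y+4)$. Remove the old pairing and the six pairings covered by the first two rows.

Since $\binom k2+\binom k3=(k^3-k)/6$, for $\delta$ of type $\mu$ we get

$$Z(\delta)=16\binom f3+8(2-\theta)\binom f2-\frac u6\Big(\sum\mu_i^3-f\Big). \tag{3.5}$$

There are $2f(2f-1)(2f-2)/3$ three-cycles, and $\sum_\delta v_\mu(\delta)\Psi(\delta)=p_\mu$. Subtract $3Z$ from the weighted form of (3.4). Under $v_\mu\mapsto p_\mu$, the operator $(2-\theta)2f(2f-1)(2f-2)(R_\theta-I)$ becomes
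$$8J+2\theta^2C+6\theta X+(8-9\theta+2\theta^2)D_3-\kappa .$$
The rescaling in the theorem multiplies $J$ by $\alpha\theta/2$ and $C$ by $2/(\alpha\theta)$. Now (3.2) gives (3.3). $\square$

### 3.2 The choice of acceptance rule.

The next result explains (3.1). It is not needed later.

PROPOSITION. *If signs are forgotten and $R_\theta$ is lumped to types, the power sum coefficients of the Jack functions with parameter $2/\theta$ are left eigenvectors. Up to a constant factor, (3.1) is the only rule satisfying $a(d)=\theta^da(-d)$ which has this property for all $f$.*

PROOF. Repeat the computation without signs, allowing all indices in $A$, $B$ and $\iota$. Now $L=2A+B+N$, where $Nw^k=kw^k$. Weighting the moves turns $\rho L^2\iota$ into
$$\rho\big(2A+\theta B+(2-\theta)N\big)^2\iota-\tfrac u2D_3 ,$$
and the last term cancels against (3.5). Nazarov and Sklyanin (2013) prove that the Jack functions with parameter $t$ are eigenvectors of $\rho(tA+B+(t-1)N)^m\iota$ for every $m$. Take $t=2/\theta$ and $m=2$.

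Given another such rule, subtract a multiple of (3.1) to make $a(\pm2)=0$. For $f=3$ the resulting generator is tridiagonal. It commutes with the Jack operator, which is tridiagonal with simple spectrum, so it is an affine function of that operator. Its two merging rates both equal $24a(-1)$, while those of the Jack operator are in the ratio $3:2$. Hence $a(\pm1)=0$.

For $f=4$ the generator now kills $p_1^4$. This has a nonzero component along every Jack function, so the generator vanishes. Since there are moves from type $(3,1)$ to type $(2,2)$, we get $a(0)=0$. $\square$

## 4. Eigenvectors from a Cauchy matrix

### 4.1 A formula with two parameters.

Treat $\alpha,q,x_1,\dots,x_f$ as indeterminates. Let $\mathcal A$ be their polynomial ring, with $\alpha$, all $x_i-qx_j$, and all $x_i-x_j$ for $i\neq j$ inverted. Put

$$G_{ij}=\frac{x_i}{x_i-qx_j},\qquad c_{ij}=\frac{x_i+x_j}{x_i-x_j},$$

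$$b_i=\sum_{j\ne i}(c_{ij}-G_{ij}+G_{ji})=(1-q)^2\sum_{j\ne i}c_{ij}G_{ij}G_{ji},\qquad \Phi_i=b_i+\alpha(x_i-1). \tag{4.1}$$

Write $\equiv$ for coefficientwise congruence modulo the ideal $(\Phi_1,\dots,\Phi_f)$ of $\mathcal A$. Define

$$F=\sum_{\sigma\in S_f}\ \prod_iG_{i\sigma(i)}\prod_{\text{cycles }\gamma}(1-q^{|\gamma|})p_{|\gamma|}. \tag{4.2}$$

The factors $1-q^k$ cancel the poles of $H$, so $HF$ has coefficients in $\mathcal A$. At $q=-1$ the equations $\Phi_i=0$ become (1.1), and $F$ becomes $Q_x$.

THEOREM 2. *We have*
$$HF\equiv\frac{r_1}2\Big(\alpha\sum x_i^2-f\Big)F .$$

The coefficient of $p_1^f$ in $F$ is $1$. So every numerical solution of $\Phi_1=\dots=\Phi_f=0$ with $\alpha\neq0$, at which (2.4), (4.1) and (4.2) are defined, gives an eigenvector of $H$.

We need a second expansion of $F$. Let $t_1,\dots,t_f$ be commuting variables with $t_i^2=0$, and write $[g]$ for the coefficient of $t_1\cdots t_f$ in $g$. For a sequence $\mathbf i=(i_1,\dots,i_k)$ put
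$$g(\mathbf i)=t_{i_1}\cdots t_{i_k}G_{i_1i_2}\cdots G_{i_{k-1}i_k}.$$
Summing over sequences of length $k$, define
$$\psi_k=\sum g(\mathbf i),\qquad \varphi_k=\sum g(\mathbf i)G_{i_ki_1},\qquad \chi_k=\sum g(\mathbf i)G_{i_ki_1}x_{i_1}.$$
Thus $\psi_k$ counts paths and $\varphi_k$ counts cycles. Let $\psi_0=1$ and $\psi(z)=\sum\psi_kz^k$.

Let $\mathbf t=\operatorname{diag}(t_i)$. The matrix $(G_{ij}-1)$ is conjugate to $qG$ by a diagonal matrix. The formula for a rank one change in a determinant therefore gives

$$\psi(z)=\frac{\det(I-qz\mathbf tG)}{\det(I-z\mathbf tG)}=\exp\sum_k(1-q^k)\varphi_k\frac{z^k}k . \tag{4.3}$$

Take $p_k=z_1^k+\dots+z_n^k$ with $n\geq f$. By the exponential formula,

$$F=[\psi(z_1)\cdots\psi(z_n)]. \tag{4.4}$$

This passage between cycles and paths is in the spirit of Chow (1996).

All cancellations below come from one identity. Think of $a\to a'$ and $b\to b'$ as two directed edges.

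LEMMA 2.
$$2G_{aa'}G_{bb'}(G_{ab'}-G_{ba'})=(c_{ab}+c_{a'b'})(G_{aa'}G_{bb'}-G_{ab'}G_{ba'}).$$
*This remains true if tails are allowed the value $x=\infty$ and heads the value $x=0$. Here $G=1$ whenever such a value occurs, and $c=0$ between two infinite or two zero values.*

PROOF. Put $\xi=1/x_a$, $\eta=1/x_b$, $s=qx_{a'}$ and $t=qx_{b'}$. After division by the product of the four $G$'s, the identity reads
$$2(\xi t-\eta s)=(\xi+\eta)(t-s)+(\xi-\eta)(s+t).$$
If both tails are infinite or both heads are zero, both sides of the lemma vanish. $\square$

We apply this to bijections $\pi$ from a set of tails to a set of heads, each set containing $\{1,\dots,f\}$. The weight of $\pi$ is $w(\pi)=\prod_aG_{a\pi(a)}$. Suppose $\pi$ ranges over a family closed under relabelling $1,\dots,f$, and that quantities $h_i(\pi)$ are carried along by relabelling. Then

$$\sum_\pi\sum_{i<j}(h_i-h_j)\,c_{ij}\,\big\{w(\pi\circ(ij))+w((ij)\circ\pi)\big\}=0, \tag{4.5}$$

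because replacing $\pi$ by $(ij)\pi(ij)$ changes the sign of the summand.

LEMMA 3. *For every polynomial $g$ in $\varphi_1,\varphi_2,\dots$ we have $[\chi_kg]\equiv[\varphi_kg]$.*

PROOF. We may take $g$ to be a monomial. Then
$$[(\chi_k-\varphi_k)g]=\sum_{\sigma\in S_f}w(\sigma)\sum_ih_i(\sigma)(x_i-1),$$
where $h_i(\sigma)$ depends only on the type of $\sigma$ and the length of the cycle through $i$. By (4.1) it suffices to prove that $\sum_\sigma w(\sigma)\sum_ih_ib_i=0$.

Since $h_{\sigma(j)}=h_j$,
$$\sum_ih_ib_i=\sum_{i<j}(h_i-h_j)\big\{c_{ij}-G_{i\sigma(j)}+G_{j\sigma(i)}\big\}.$$
Multiply by $w(\sigma)$ and apply Lemma 2. In the terms containing $c_{\sigma(i)\sigma(j)}$, rename $\sigma(i),\sigma(j)$ as $i,j$. The terms in $w(\sigma)$ cancel, and what remains sums to half the left side of (4.5). $\square$

PROOF OF THEOREM 2. A *path system* is an ordered list of $n$ disjoint sequences, possibly empty, which cover $\{1,\dots,f\}$. Let their lengths be $k_1,\dots,k_n$. Precede each sequence by a source with $x=\infty$ and follow it by a sink with $x=0$. The system is then a bijection $\pi$ with $f+n$ edges, and (4.4) says
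$$F=\sum_\pi w(\pi)z^k,\qquad z^k=\prod_r z_r^{k_r}.$$

In path $r$, give the source height $0$, the $l$th point height $l$, and the sink height $k_r+1$. Let $h_i$ be the height of $i$. We evaluate the congruence

$$\sum_\pi w(\pi)z^k\sum_ih_ib_i+\alpha\sum_\pi w(\pi)z^k\sum_ih_i(x_i-1)\equiv0 . \tag{4.6}$$

Call the two sums $\Sigma_1$ and $\Sigma_2$. Both will involve

$$Y=\Big[\sum_l l\varphi_lp_l\prod_r\psi(z_r)\Big]=\sum_l\frac{l^2}{1-q^l}\,p_l\partial_lF .$$

*The first sum.* For edges $e,e'$, let $h_e$ be the height of the tail of $e$. Let $G_{ee'}$ be $G$ evaluated at the tail of $e$ and the head of $e'$. Since $G-1$ vanishes at sources and sinks,
$$\sum_{i,j}(h_j-h_i)(G_{ij}-1)=\sum_{e,e'}(h_{e'}+1-h_e)(G_{ee'}-1).$$
With $\gamma=\sum_{i,j}(G_{ij}-1)$, this gives
$$\sum_ih_ib_i=\gamma+\sum_{i<j}(h_i-h_j)c_{ij}-\sum_{\{e,e'\}}(h_e-h_{e'})(G_{ee'}-G_{e'e}).$$

Multiply by $w=w(\pi)$. By Lemma 2 the last term becomes
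$$-\frac12\sum_{\{e,e'\}}(h_e-h_{e'})(c_{\rm tails}+c_{\rm heads})(w-w^{ee'}),$$
where $w^{ee'}$ is the weight after the heads of $e$ and $e'$ are exchanged.

Consider the terms in which $c$ joins two points of $\{1,\dots,f\}$. After summing over $\pi$, they cancel the contribution of $\sum_{i<j}(h_i-h_j)c_{ij}$, by (4.5) applied to $z^kh_i$.

The remaining terms pair a point $i$ with the source or the sink of a path $r$. If $i$ is the $l$th point of path $s$, they are

$$\tfrac12\,l\,(w-w')+\tfrac12(k_r+1-l)(w-w''). \tag{4.7}$$

Here $w'$ results from exchanging the successors of $i$ and the source, and $w''$ from exchanging the predecessors of $i$ and the sink. The coefficients of $w$ add up to $\frac12f(f+n)$.

For the other terms, fix the lengths and sum over labellings. This gives a bracket with a factor $\psi$ for each path and a factor $\varphi$ for each cycle. We display only the factors which change.

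If $r=s$, then $w'$ has a cycle of length $l$ and $w''$ has a cycle of length $k_r+1-l$. Summed over $l$, they contribute $-\sum_l l\varphi_l\psi_{k_r-l}$. These terms total $-Y$.

If $r\ne s$, put $m=k_r+k_s$. The two paths of $w'$ have lengths $k_s-l$ and $k_r+l$. Those of $w''$ have lengths $l-1$ and $m-l+1$. Summed over $l$, they contribute
$$-\frac12\sum_{0\le j<k_s}(m-2j)\psi_j\psi_{m-j}.$$
On the other hand, expanding in powers of $z_s/z_r$ shows that the coefficient of $z_r^{k_r}z_s^{k_s}$ in $\frac{z_r+z_s}{z_r-z_s}(d_r-d_s)\psi(z_r)\psi(z_s)$ is
$$\Big(\sum_{0\le j<k_r}+\sum_{0\le j<k_s}\Big)(m-2j)\psi_j\psi_{m-j}.$$
We conclude that

$$\Sigma_1=\Big(\gamma+\frac{f(f+n)}2\Big)F-Y-\frac12\sum_{r<s}\frac{z_r+z_s}{z_r-z_s}(d_r-d_s)F. \tag{4.8}$$

*The second sum.* Fix a length $k$. Put $y_l=\sum_{\mathbf i}g(\mathbf i)x_{i_l}$ for $1\le l\le k$, and $y_{k+1}=0$. Apply $(x_i-qx_j)G_{ij}=x_i$ to the $l$th edge of a path, and then to the closing edge of a cycle. This gives
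$$y_l-qy_{l+1}=(1-q)\chi_l\psi_{k-l}.$$
Solving the recursion,
$$\sum_l l\,y_l=\sum_m\Big(m-\frac{q(1-q^m)}{1-q}\Big)\chi_m\psi_{k-m}.$$
By (4.3) the $\psi$'s are polynomials in the $\varphi$'s, so Lemma 3 lets us replace $\chi_m$ by $\varphi_m$ inside the bracket. Also (4.3) gives $\sum_m(1-q^m)\varphi_m\psi_{k-m}=k\psi_k$. The heights in a path add up to $k(k+1)/2$. Therefore

$$\Sigma_2\equiv Y-\frac{qf}{1-q}F-\frac12\Big(\sum_rd_r^2+f\Big)F. \tag{4.9}$$

*Conclusion.* Insert (4.8) and (4.9) into (4.6). Use (2.5) and $1/(1-q^l)=(1-r_l)/2$. The result is $HF\equiv EF$, where
$$E=\gamma+\frac{f^2}2+\frac{\alpha fr_1}2=\frac{(\alpha-1)fr_1}2+(1-q^2)\sum_{i<j}G_{ij}G_{ji}.$$
The second equality uses $G_{ij}+G_{ji}-1=(1-q^2)G_{ij}G_{ji}$.

Lemma 3 with $k=2$ and $g=\varphi_1^{f-2}$ gives $\sum_{i<j}G_{ij}G_{ji}(x_i+x_j-2)\equiv0$. From $\sum\Phi_i\equiv0$ we get $\sum x_i\equiv f$. Then $\sum x_i\Phi_i\equiv0$ yields
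$$2(1-q)^2\sum_{i<j}G_{ij}G_{ji}\equiv\alpha\Big(f-\sum x_i^2\Big).$$
Hence $E\equiv\frac12r_1(\alpha\sum x_i^2-f)$. $\square$

### 4.2 The pole at $q=-1$.

THEOREM 3. *Let $\alpha\ne0$ and let $x$ be an admissible solution of (1.1). Then $Q_x\neq0$ and $T_\alpha Q_x=\tau(x)Q_x$, where*

$$\tau(x)=\alpha(1-\alpha)\sum x_i^2+2\alpha f^2-f. \tag{4.10}$$

PROOF. Hold $x$ and $\alpha$ fixed and put $q=-e^\epsilon$. By (4.1), $\Phi_i$ is unchanged by $q\mapsto1/q$. It vanishes at $\epsilon=0$, so it is $O(\epsilon^2)$. Elements of $\mathcal A$ are regular at $\epsilon=0$, so Theorem 2 gives

$$HF=\epsilon E_1F+O(\epsilon^2),\qquad E_1=\tfrac14\Big(\alpha\sum x_i^2-f\Big). \tag{4.11}$$

Now $r_k=\tanh(k\epsilon/2)$ for odd $k$, and $r_k=\coth(k\epsilon/2)$ for even $k$. Thus
$$H=\frac{\alpha-1}\epsilon\sum_{m\text{ even}}mp_m\partial_m+K+\epsilon H_1+O(\epsilon^3),$$
where $H_1=\frac14(\alpha-1)D_3$ on $\Gamma$. Each even cycle in (4.2) carries a factor $O(\epsilon)$, so
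$$F=Q_x+\epsilon\Big(g_0+\sum_{m\text{ even}}p_mg_m\Big)+O(\epsilon^2),\qquad g_0,g_m\in\Gamma .$$

Let $\Pi$ set the even power sums to zero. For $g\in\Gamma$ we have $Kg=\sum_{m\text{ even}} p_mU_mg$ and $\Pi K(p_mg)=mU'_mg$, where, with $k$ and $l$ odd,
$$U_m=\frac\alpha2\sum_{k+l=m}kl\,\partial_k\partial_l+\sum_k(k+m)p_k\partial_{k+m},\qquad U'_m=\alpha\sum_kk\,p_{k+m}\partial_k+\frac12\sum_{k+l=m}p_kp_l .$$

The constant term of (4.11) says $(\alpha-1)mg_m=-U_mQ_x$. Applying $\Pi$ to the coefficient of $\epsilon$ gives
$$\sum_m mU'_mg_m+\tfrac14(\alpha-1)D_3Q_x=E_1Q_x .$$
Multiply this by $4(1-\alpha)$ to obtain
$$\Big(4\sum_mU'_mU_m-(\alpha-1)^2D_3\Big)Q_x=4(1-\alpha)E_1Q_x .$$
Multiplying out, $4\sum U'_mU_m=2\alpha^2J+2C+\alpha X+4\alpha W$. By Lemma 1, the operator on the left is $T_\alpha+\alpha(f-2f^2)$. This gives (4.10). Finally, the coefficient of $p_1^f$ in $Q_x$ is $1$. $\square$

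## 5. Finding enough solutions

THEOREM 4. *Fix $f$. For all $\alpha$ outside a finite set, there are admissible solutions of (1.1), one for each odd partition of $f$, whose vectors $Q_x$ form a basis of $\Gamma_f$ orthogonal for (2.1).*

We construct the solutions for large $\alpha$. Conti and Masoero (2021) use a large parameter in a similar way for quantum KdV.

A part $k=2m+1$ will correspond to a cluster with $m+1$ coordinates near $k$ and $m$ coordinates near $-k$. Give these signs $e_i=1$ and $e_i=-1$ respectively. The shape of the cluster is governed by the system

$$(\mathrm C_m)\qquad\qquad\sum_{j\ne i}\frac{e_ie_j}{y_i-y_j}=\frac{1-ke_i}2,\qquad1\le i\le k .$$

The right side is $-m$ if $e_i=1$ and $m+1$ if $e_i=-1$. The system is invariant under translation, and its equations add up to $0=0$. Call a solution *regular* if the $y_i$ are distinct and the Jacobian has rank $k-1$. The Jacobian is symmetric with zero row sums, so at a regular solution, deleting any one row and the same column leaves an invertible matrix.

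LEMMA 4. *For every $m\ge0$, the system $(\mathrm C_m)$ has a regular complex solution.*

PROOF. We first solve $(\mathrm C_0)$, $(\mathrm C_1)$ and $(\mathrm C_2)$ over $\mathbb F_9=\mathbb F_3(\mathrm i)$, where $\mathrm i^2=-1$. The first is trivial. For $(\mathrm C_1)$, put the positive points at $-1\pm\mathrm i$ and the negative point at $0$. For $(\mathrm C_2)$, put the positive points at $0,-1\pm\mathrm i$ and the negative points at $\pm\mathrm i$.

Substitution verifies the equations. After deleting the point at $0$, the negatives of the two Jacobians are

$$\begin{pmatrix}-1+\mathrm i&1\\1&-1-\mathrm i\end{pmatrix},\qquad
\begin{pmatrix}1+\mathrm i&1&1&\mathrm i\\1&1-\mathrm i&-\mathrm i&1\\1&-\mathrm i&-1+\mathrm i&1\\\mathrm i&1&1&-1-\mathrm i\end{pmatrix}.$$

Both have determinant $1$ in $\mathbb F_9$.

For general $m$ we nest these solutions according to the ternary digits of $m$. Write $m=\sum_{s<d}m_s3^s$. Form a tree with signed nodes, with a positive root at level $d$ and leaves at level $0$, as follows.

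- A positive node at level $s+1$ has $m_s+1$ positive children and $m_s$ negative children.
- A negative node at level $s+1$ has $3-m_s$ negative children and $2-m_s$ positive children.

The signs of the children add up to the sign of the parent. Let $\bar m_s=\sum_{t<s}m_t3^t$. By induction, a positive node at level $s$ has $2\bar m_s+1$ leaves below it, and a negative node has $2\cdot3^s-2\bar m_s-1$. So the tree has $k$ leaves, of which $m+1$ are positive, and we use them to index $(\mathrm C_m)$. The right sides of $(\mathrm C_m)$, summed over the leaves below a node of level $s$, give

$$-3^s\lfloor m/3^s\rfloor\ \ \text{(positive node)},\qquad 3^s\big(\lfloor m/3^s\rfloor+1\big)\ \ \text{(negative node)}. \tag{5.1}$$

Attach a variable $w_b$ to each node $b$ other than the root, and put
$$y_i=\sum_b3^{-\operatorname{level}(b)}w_b,$$
summed over the leaf $i$ and its ancestors other than the root. In each family of siblings mark one node, the one to be placed at $0$ in the solutions above, and set its variable to $0$. The other $k-1$ variables are linear coordinates for $y$ modulo translation.

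For each unmarked node $b$ of level $s$, add the equations of the leaves below $b$ and divide by $3^s$. These $k-1$ equations are equivalent to $(\mathrm C_m)$. Consider them for $w_b\in\mathbb Z_3[\mathrm i]$ such that the differences between siblings are units. In the equation for $b$, with $i$ a leaf below $b$, there are three kinds of terms.

- Terms with $j$ also below $b$ cancel in pairs.
- If $j$ is below a sibling $b'$ of $b$, then $3^s(y_i-y_j)$ equals $w_b-w_{b'}$ plus three times an integral linear form.
- For any other $j$, the quantity $1/(3^s(y_i-y_j))$ is a positive power of $3$ divided by an integral linear form whose value is a unit.

So the equation has integral coefficients and unit denominators. By (5.1), its reduction modulo $3$ is
$$\sum_{b'\text{ sibling of }b}\frac{e_be_{b'}}{w_b-w_{b'}}=\begin{cases}-m_s&\text{if }e_b=1,\\ m_s+1&\text{if }e_b=-1.\end{cases}$$

Thus the reduced system separates into one system for each family of siblings. Under a positive parent it is $(\mathrm C_{m_s})$. Under a negative parent it is $(\mathrm C_{2-m_s})$ with all signs reversed. The solutions above therefore give a solution over $\mathbb F_9$ with invertible Jacobian.

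Hensel's lemma lifts it to $\mathbb Z_3[\mathrm i]$. The lifted $y_i$ are distinct because siblings differ by units. An embedding of the field $\mathbb Q_3(\mathrm i)$ in $\mathbb C$ gives a regular complex solution. $\square$

PROOF OF THEOREM 4. Fix a regular solution of each $(\mathrm C_m)$.

*Existence.* Let $\mu$ be an odd partition of $f$ with $\ell$ parts. Divide the indices into clusters of sizes $\mu_1,\dots,\mu_\ell$, with signs as above. Put $\alpha=\eta^{-2}$, and for $i$ in cluster $r$ put

$$x_i=e_i\,\mu_r\exp(\eta u_r+\eta^2y_i). \tag{5.2}$$

One $y_i$ in each cluster is held at its value in the chosen solution. The unknowns are the other $y_i$ and the $u_r$.

Take $q=-1$ in (4.1). Then (1.1) is equivalent to the vanishing of $\frac12\eta^2\Phi_i$ for the indices not held fixed, together with the vanishing of $\eta\sum\Phi_i$ over each cluster. These functions are holomorphic at $\eta=0$, provided the $y_i$ within a cluster are distinct and the $u_r$ of clusters of equal size are distinct.

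At $\eta=0$ the first group of equations becomes the systems $(\mathrm C_m)$. In the second group, the interactions within a cluster cancel. Since each cluster has total sign $1$, these equations become

$$\mu_ru_r+\sum_{s\ne r,\ \mu_s=\mu_r}\frac2{u_r-u_s}=0 . \tag{5.3}$$

The zeros $\zeta_r$ of a Hermite polynomial are real and simple and satisfy $\sum_{s\ne r}(\zeta_r-\zeta_s)^{-1}=\zeta_r$ (Szegő 1975, §6.7). For the clusters of size $k$, take $u_r=\sqrt{-2/k}\,\zeta_r$. This solves (5.3). The Jacobian is $kI$ plus a graph Laplacian with positive weights $k/(\zeta_r-\zeta_s)^2$, so it is invertible.

The implicit function theorem now gives, for all large positive $\alpha$, a solution $x^\mu$ of (1.1) with invertible Jacobian. By (5.2) it is admissible.

*Independence.* Write $Q_{x^\mu}=\sum_\nu a_\nu\tilde p_\nu$, where $\tilde p_\nu=\alpha^{-\ell(\nu)/2}p_\nu$. The factor $x_i/(x_i+x_j)$ is bounded if $e_i=e_j$. If $e_i\ne e_j$, it is asymptotic to $\alpha/(y_i-y_j)$ within a cluster, and it is $O(\alpha^{1/2})$ between different clusters.

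Let $\sigma$ have odd type $\nu$, and count the steps $i\to\sigma(i)$ which change sign. There are at most $f-\ell(\nu)$, since every odd cycle has a step which keeps the sign. There are also at most $f-\ell$, which is twice the number of negative indices. Hence
$$a_\nu=O\big(\alpha^{f-\ell/2-|\ell-\ell(\nu)|/2}\big).$$

Suppose $\sigma$ contributes at the order $\alpha^{f-\ell/2}$. Then it has $\ell$ cycles, each cycle has exactly one step which keeps the sign, and all other steps stay within clusters. So each cycle lies in one cluster. As there are $\ell$ of each, the cycles are the clusters. It follows that

$$\alpha^{\ell/2-f}a_\nu\longrightarrow\delta_{\mu\nu}\prod_r\omega_{\mu_r}\qquad(\alpha\to\infty), \tag{5.4}$$

where $\omega_{2m+1}$ depends only on the chosen solution of $(\mathrm C_m)$.

We claim that $\omega_k\ne0$. Take $f=k=2m+1$ and $\mu=(k)$. In the basis $\tilde p_\nu$ we have $\alpha^{-2}T_\alpha=-D_3+O(1/\alpha)$, and $T_\alpha$ changes the number of parts by at most two. By Theorem 3, $Q_{x^\mu}$ is an eigenvector of $\alpha^{-2}T_\alpha$ whose eigenvalue tends to $-k^3$. Moreover $\sum\nu_i^3<k^3$ for $\nu\ne(k)$.

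Let $M_j$ be the largest $|a_\nu|$ with $\ell(\nu)\ge2j+1$. The eigenvector equation gives $M_j=O(M_{j-1}/\alpha)$ for $j\ge1$. But $M_m=\alpha^{k/2}$, since $p_1^k$ has coefficient $1$. Hence $M_0\ge c\,\alpha^{k-1/2}$ for some $c>0$. By (5.4), $\omega_k\ne0$.

So for large $\alpha$ the vectors $Q_{x^\mu}$ form a basis of $\Gamma_f$.

*Orthogonality.* As $\alpha\to\infty$, the operator $H/\alpha$ tends to a triangular matrix with diagonal entries $\frac12\sum_i\nu_i^2r_{\nu_i}(q)$. These are distinct functions of $q$, because the $r_k$ are linearly independent, as their poles show. So $H$ has simple spectrum on $\Lambda_f$ for a dense set of $(\alpha,q)$.

Fix a large $\alpha_0$. Since the Jacobians are invertible, each $x^\mu$ continues to a solution of $\Phi_1=\dots=\Phi_f=0$ for $(\alpha,q)$ near $(\alpha_0,-1)$. The corresponding vectors $F$ remain independent, and by Theorem 2 they are eigenvectors of the self-adjoint operator $H$. They are therefore orthogonal wherever its spectrum is simple. By continuity they are orthogonal at $(\alpha_0,-1)$.

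Finally, the set of $\alpha$ for which the conclusion of the theorem holds is the projection of a set defined by polynomial equations and inequations. By Chevalley's theorem it is finite or cofinite in $\mathbb C$. It contains all large positive $\alpha$, so it is cofinite. $\square$

## 6. Eigen analysis of the signed chain

Theorems 1, 3 and 4 combine to give the main result.

THEOREM 5. *Let $f\ge2$ and $0<\theta\le1$. Let $\alpha$ satisfy (3.2), and let $\kappa$ be as in (3.3). For an admissible solution $x$ of (1.1), write $Q_x=\sum_\mu Q_x(\mu)p_\mu$. Then*
$$\sum_\mu\Big(\frac2{\alpha\theta}\Big)^{(f-\ell(\mu))/2}Q_x(\mu)\,v_\mu$$
*is a left eigenvector of the chain $R_\theta$ defined by (3.1), with eigenvalue*
$$\beta_x=1+\frac{2\theta\big\{(1-\alpha)\sum x_i^2+2f^2-f/\alpha\big\}-\kappa}{(2-\theta)\,2f(2f-1)(2f-2)} .$$
*For each $f$ and all but finitely many $\theta$, these eigenvectors span $V$, and the $\beta_x$ are all the eigenvalues of the lumped signed chain.*

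EXAMPLE. For $f=2$ and $\alpha\ne1$, the solution is $x=1\pm(1-\alpha)^{-1/2}$. It gives $Q_x=p_1^2$ and $\beta_x=0$. This can be seen directly: from type $(1,1)$ every proposal is accepted and produces an even loop.

For $f=3$,
$$Q_x=p_1^3+\frac{4x_1x_2x_3}{(x_1+x_2)(x_1+x_3)(x_2+x_3)}\,p_3 .$$
With $c=3\alpha-\alpha^2-1$, the matrix of $T_\alpha$ in the basis $p_1^3,p_3$ and its eigenvalues are
$$\begin{pmatrix}18\alpha+3c&6\\12\alpha^2&27c\end{pmatrix},\qquad 9\alpha+15c\pm3\sqrt{(4\alpha^2-9\alpha+4)^2+8\alpha^2}.$$
At $\alpha=1/2$ the eigenvectors are $p_1^3+\frac12p_3$ and $p_1^3-p_3$. These are multiples of Schur's $Q_{(3)}$ and $Q_{(2,1)}$. The quartic under the square root has simple zeros. So, in contrast with the Jack case, the eigenvalues are not rational in $\alpha$.

REMARKS. 1) Let $\lambda$ be a partition of $f$ into distinct parts, and suppose no other such partition has the same $\sum\lambda_i^3$. Then its eigenvalue in (2.3) is simple. As $\alpha\to1/2$, one of the basis vectors of Theorem 4 therefore tends to $Q_\lambda$, normalized so that $p_1^f$ has coefficient $1$. We have not identified the individual limits when several partitions share a sum of cubes.

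2) For odd $k>0$ put $a_{-k}=p_k/\sqrt\alpha$ and $a_k=\sqrt\alpha\,k\partial_k$. Then
$$T_\alpha=\frac\alpha2\sum_{i+j+k+l=0}:\!a_ia_ja_ka_l\!:+\,(3\alpha-\alpha^2-1)\sum_{k>0}k^2a_{-k}a_k ,$$
where the colons place the derivatives on the right. This is the quantum modified KdV Hamiltonian (see Sasaki and Yamanaka 1988), written for an antiperiodic field. Theorems 3 and 4 diagonalize it in each degree, for all but finitely many values of the coupling.

3) We have not determined the exceptional set in Theorem 4. We also have no corresponding analysis of the chain which applies $\min(1,\text{ratio})$ to all 3-cycles. By the Proposition, for $\theta<1$ that rule already loses the Jack eigenvectors of the unsigned walk.
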